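\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill $\boxtimes$\medskip}
\renewcommand{\phi}{\varphi}
\renewcommand{\H}{{\sf H}}
\renewcommand{\S}{{\sf S}}
\newcommand{\K}{{\sf K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\out}{\mathit{out}}
\newcommand{\hd}{\mathit{hd}}
\newcommand{\Rec}{\mathit{Rec}}
\newcommand{\R}{\mathrel{R}}

\title{Strategic Coalitions with Perfect Recall and Common Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naumov and Tao axiomatized distributed knowledge and one-step coalition know-how for agents with perfect recall. Over the same nondeterministic transition systems, this paper proves completeness for a language that also has ordinary strategies, second-order know-how, common knowledge, and commonly known strategies. The axiomatization uses one inference rule with a fresh variable. With two or more agents, no finite set of axiom schemes with only modus ponens and necessitation rules is complete. Without the two common knowledge modalities, the new rule is not needed and completeness is strong. The paper also proves the finite model property that Naumov and Tao conjectured for their language. For any finite set of at least two agents, this property and decidability are lost once the ordinary strategy modality of the empty coalition is added.
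\end{abstract}

\section{Introduction}

It can be common knowledge in a team of robots that one of them knows how to finish a task, although no action is commonly known to finish it. As an example, let system $T_1$ have agents $a$ and $b$ and states $w_1,w_2,w_3$. Agent $a$ confuses $w_1$ with $w_2$, and agent $b$ confuses $w_2$ with $w_3$. There are also two absorbing states, success and failure, and proposition $p$ marks success. Only the vote of agent $a$ matters. Out of the votes $0,1,2$, the successful ones are $0,1$ in state $w_1$, $1,2$ in state $w_2$, and $2,0$ in state $w_3$.

Suppose that the system starts in $w_2$. Agent $a$ has a strategy to achieve $p$, written $\S_a p$. She knows that vote $1$ works, written $\H_a^a p$. Agent $b$ also knows how $a$ could succeed, namely by voting $2$. This is {\em second-order} know-how, written $\H_b^a p$. The subscript says who knows, and the superscript says who acts.

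\subsubsection*{Common Knowledge}

We allow a subscript to be a family of coalitions. Each coalition pools the information of its members, and the family stands for what is common knowledge among these coalitions. Thus, $P=\{\{a\},\{b\}\}$ gives the usual common knowledge of $a$ and $b$. In state $w_2$ of $T_1$, formula $\K_P\H_a^a p$ is true. Formula $\H_P^a p$, which asserts a {\em commonly known strategy}, is false, because no vote succeeds in all of $w_1,w_2,w_3$. We also allow the subscript $*$, denoting an observer who sees everything, so that $\S_D$ is $\H_*^D$. Subscripts will be called {\em perspectives}. We write $\Box$ for $\S_\varnothing$, which means ``after every transition''.

\subsubsection*{Perfect Recall}

Naumov and Tao~\cite{nt18aaai} proved completeness, under perfect recall, for the modalities $\K_C$ and $\H_C^C$, where $C$ is a coalition. Their perfect recall principle generalizes to
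$$\H_P^D\phi\to\H_P^D\K_{P+D}\phi,$$
where $P+D$ is obtained by adding the agents of $D$ to each coalition in $P$, and $P$ and $D$ are not both empty. Those who knew that a strategy works and who saw it played will know the result.

This principle does not suffice for common knowledge. Common knowledge is established by exhibiting an invariant. Under perfect recall the invariant may depend on earlier states, to which the language cannot refer. We therefore add a {\em Recording} rule. It permits a proof to assume that a fresh variable stores the truth value that a given formula had one step earlier. The results are the following.

\begin{enumerate}
\item The resulting system is sound and complete for all modalities $\K_P$ and $\H_P^D$, and linearly many choices suffice in a countermodel (Theorems~\ref{soundness} and~\ref{completeness}). This is the main result.
\item If every perspective is a single coalition or $*$, then the system is strongly complete without the Recording rule (Theorem~\ref{strong}).
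\item Formulae in which $\H_P^\varnothing$ occurs only with $P=\varnothing$ have the finite model property. For finitely many agents, at least two, their satisfiability problem is EXPTIME-complete (Theorem~\ref{fmp}). In particular, the system of~\cite{nt18aaai} is complete for finite transition systems, as its authors conjectured.
\item For finitely many agents, at least two, the logic of $\K_a,\K_b,\K_\varnothing,\Box$ is undecidable and lacks the finite model property (Theorem~\ref{undecidable}).
\item With at least two agents, the Recording rule cannot be replaced by axiom schemes in a bounded number of variables (Theorem~\ref{necessity}).
\end{enumerate}

\subsubsection*{Literature Review}

The logic of $\S_D$ and its Cooperation axiom are due to Pauly~\cite{p02}. The closest work to ours is~\cite{nt18aaai}, whose semantics we keep. For {\em imperfect} recall, Naumov and Tao axiomatized $\K_C,\S_C,\H_C^C$ together~\cite{nt18ai}, leaving common knowledge for future research. They also introduced and axiomatized second-order know-how~\cite{nt18aamas}. Most of our axioms adapt axioms of these three papers. Liu and Wang~\cite{lw25} axiomatized a multi-step form of distributed know-how.

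Commonly known strategies are an instance of the constructive knowledge of Jamroga and {\AA}gotnes~\cite{ja07}. {\AA}gotnes and Alechina~\cite{aa} proved completeness for coalition logic with common and distributed knowledge, but without a modality for such strategies. Common knowledge among coalitions was studied by Baltag and Smets~\cite{bs20}.

Halpern, van der Meyden, and Vardi~\cite{hmv04} axiomatized individual knowledge and linear time under perfect recall. Our Lemma~\ref{commute} is a branching form of their axiom KT2. Halpern and Vardi~\cite{hv89} showed that adding common knowledge to that language, which contains ``until'', rules out any recursive axiomatization. Guelev, Dima, and Enea~\cite{gde11} axiomatized a part of alternating-time temporal logic with perfect recall and distributed knowledge. We know of no earlier complete system for commonly known strategies under perfect recall.

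The Recording rule combines the history variables of program verification~\cite{al91} with fresh-variable rules in the style of Gabbay~\cite{g81} and Reynolds~\cite{r01}. A special rule for common knowledge after an action also appears in dynamic epistemic logic~\cite{bms98}. Our blueprints elaborate the pseudomodels customary for distributed knowledge (see~\cite{aa}), and our votes with keys are in the spirit of~\cite{nt18aamas}.

\subsubsection*{Outline}

The next three sections give the semantics, the axioms, and the derivations needed later. Soundness and completeness follow. The two sections after that treat finite systems and the need for the Recording rule.

\section{Syntax and Semantics}

Fix a set $\A$ of agents, finite or infinite, and infinitely many propositional variables. Subsets of $\A$ are called coalitions. The first two definitions are those of~\cite{nt18aaai}.

\begin{definition}
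An epistemic transition system $(W,\{\sim_a\}_{a\in\A},V,M,\pi)$ consists of a set of states $W$, equivalence relations $\sim_a$ on $W$, a nonempty set of choices $V$, a relation $M\subseteq W\times V^\A\times W$, and a valuation $\pi(p)\subseteq W$. It is regular if for all $w$ and $\s$ there is a triple $(w,\s,w')\in M$. It is finite if $W$ and $V$ are finite.
\end{definition}

Elements of $V^D$ are profiles of coalition $D$, and elements of $V^\A$ are complete profiles. We write $\s=_C\s'$ when the two profiles agree on $C$.

\begin{definition}
A history of length $|h|=n\ge0$ is a sequence $h=(w_0,\s_1,w_1,\dots,\s_n,w_n)$ with all $(w_{i-1},\s_i,w_i)\in M$. Its last state is $\hd(h)$. Let $h\approx_a h'$ if the two histories have equal length, their corresponding states are $\sim_a$-related, and their corresponding profiles agree on $a$.
\end{definition}

Relations $\sim_C$ and $\approx_C$ are the intersections of $\sim_a$ and of $\approx_a$ over $a\in C$. They are universal when $C=\varnothing$. A one-step extension of $h$ is written $h::\s::w$.

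\begin{definition}
A perspective is the symbol $*$, or the family $\{\varnothing\}$, or a finite nonempty family of nonempty coalitions. Let $P\preceq Q$ if $Q=*$, or if $P$ and $Q$ are families and every member of $Q$ includes a member of $P$. Let $P+D=\{C\cup D\mid C\in P\}$ for a family $P$, and let $*+D=*$.
\end{definition}

The perspective $\{C\}$ is written simply as $C$. Note that $\varnothing\preceq P$ for all $P$, and that for a family $Q$ we have $P\preceq Q$ iff $P\preceq C$ for every $C\in Q$.

For a family $P$, let $\approx_P$ be the transitive closure of $\bigcup_{C\in P}\approx_C$, and let $\approx_*$ be equality. Then $P\preceq Q$ implies ${\approx_Q}\subseteq{\approx_P}$. The same convention applies to $\sim$ and to the relations $\equiv$ introduced later.

\begin{definition}
Language $\Phi$ is given by $\phi:=p\mid\neg\phi\mid\phi\to\phi\mid\K_P\phi\mid\H_P^D\phi$, where $P$ is a perspective and $D$ is a coalition. Here $\K_*\phi$ is just another notation for $\phi$. We put $\Box=\H_*^\varnothing$ and $\Diamond=\neg\Box\neg$. Language $\Phi_0$ allows only single coalitions and $*$ as perspectives. Language $\Phi_1$ allows all perspectives, but allows $\H_P^\varnothing$ only for $P=\varnothing$.
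\end{definition}

The language of~\cite{nt18aaai} is contained in $\Phi_0\cap\Phi_1$. The languages of~\cite{nt18ai,nt18aamas} are contained in $\Phi_0$.

\begin{definition}\label{sat}
For $\s\in V^D$, let $\out(h,P,\s)$ be the set of histories $g::\s'::w$ such that $g\approx_P h$ and $\s'=_D\s$. Satisfaction is defined by the usual Boolean clauses and
\begin{enumerate}
\item $h\Vdash p$ if $\hd(h)\in\pi(p)$,
\item $h\Vdash\K_P\phi$ if $g\Vdash\phi$ for all $g\approx_P h$,
\item $h\Vdash\H_P^D\phi$ if, for some $\s\in V^D$, all histories in $\out(h,P,\s)$ satisfy $\phi$.
\end{enumerate}
Validity and satisfiability refer to histories of regular systems.
\end{definition}

A system has the {\em square property} for $C$ if, whenever $(w_1,\s,w_2)\in M$ and $w_2\sim_C w_3$, there are $w_4\sim_C w_1$ and $\s'=_C\s$ with $(w_4,\s',w_3)\in M$. This property and its use in the next lemma come from~\cite{nt18aaai}.

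\begin{lemma}\label{histories}
If $P=*$, or if a system has the square property for every nonempty member of $P$, then $\{\hd(g)\mid g\approx_P h\}$ is the $\sim_P$-class of $\hd(h)$.
\end{lemma}
\begin{proof}
Only one inclusion needs an argument. Given $C\in P$ and $w'\sim_C\hd(h)$, it suffices to find $h'\approx_C h$ that ends in $w'$. If $C=\varnothing$ or $|h|=0$, take $h'=(w')$. If $h=g::\s::w$, take $w''\sim_C\hd(g)$ and $\s'=_C\s$ with $(w'',\s',w')\in M$. By induction on length, some $g'\approx_C g$ ends in $w''$. Take $h'=g'::\s'::w'$.
\end{proof}

A {\em frame} is a set with equivalence relations $\sim_a$ and a serial relation $\leadsto$ such that, for nonempty $C$, if $x\leadsto y\sim_C y'$, then $x\sim_C x'\leadsto y'$ for some $x'$. Given a valuation, we evaluate formulae at the states of a frame as in a Kripke model: $\K_P$ along $\sim_P$, $\Box$ along $\leadsto$, and $\H_P^D$ as $\K_P\Box$.

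\begin{lemma}\label{frames}
A formula that is true at a state of a frame under some valuation is satisfiable.
\end{lemma}
\begin{proof}
View the frame as a regular system with a single choice. It has the square property for all nonempty coalitions. By Lemma~\ref{histories} and induction on $\phi$, we have $h\Vdash\phi$ iff $\phi$ is true at $\hd(h)$.
\end{proof}

\section{Axioms}

The axioms are the propositional tautologies and the following formulae.
\begin{enumerate}
\item Truth: $\K_P\phi\to\phi$.
\item Negative Introspection: $\neg\K_P\phi\to\K_P\neg\K_P\phi$.
\item Distributivity: $\K_P(\phi\to\psi)\to(\K_P\phi\to\K_P\psi)$.
\item Monotonicity: $\K_P\phi\to\K_Q\phi$ and $\H_P^D\phi\to\H_Q^D\phi$, where $P\preceq Q$.
\item Induction: $\K_P(\phi\to\bigwedge_{C\in P}\K_C\phi)\to(\phi\to\K_P\phi)$, where $P\ne *$.
\item Strategic Introspection: $\H_P^D\phi\to\K_P\H_P^D\phi$.
\item Cooperation: $\H_P^D(\phi\to\psi)\to(\H_P^E\phi\to\H_P^{D\cup E}\psi)$, where $D\cap E=\varnothing$.
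\item Empty Coalition: $\K_\varnothing\phi\to\Box\phi$.
\item Unavoidability: $\K_P\Box\phi\to\H_P^\varnothing\phi$.
\item Perfect Recall: $\H_P^D\phi\to\H_P^D\K_{P+D}\phi$, where $P\neq\varnothing$ or $D\ne\varnothing$.
\item Unachievability of Falsehood: $\neg\H_P^D\bot$.
\end{enumerate}
Let $\Rec(\psi,q)$ be the formula $\K_\varnothing((\psi\to\Box q)\wedge(\neg\psi\to\Box\neg q))$. The rules are Modus Ponens, Necessitation, Strategic Necessitation, and Recording:
$$
\frac{\phi\quad\phi\to\psi}{\psi}\qquad
\frac{\phi}{\K_P\phi}\qquad
\frac{\phi}{\H_P^D\phi}\qquad
\frac{\Rec(\psi,q)\to\phi}{\phi},
$$
where variable $q$ occurs in neither $\psi$ nor $\phi$. Provability is denoted by $\vdash$. Provability within $\Phi_0$, without Induction and Recording, is denoted by $\vdash_0$. For either system, $X\vdash\phi$ means that $\phi$ follows from $X$ and the theorems by Modus Ponens alone.

\section{Derivation Examples}

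The lemmas of this section hold for both systems. Each $\K_P$ is an S5 modality. Modality $\Box$ is normal by Cooperation and Strategic Necessitation. We use these facts without comment.

A formula is {\em visible} to a coalition $C$ if it has the form $\K_Q\psi$ or $\H_Q^E\psi$ with $Q\preceq C$. In particular, for a family $P$, formulae $\K_P\psi$ and $\H_P^E\psi$ are visible to every member of $P$.

\begin{lemma}\label{visible}
If $\chi$ is visible to $C$, then $\vdash\chi\to\K_C\chi$ and $\vdash\neg\chi\to\K_C\neg\chi$.
\end{lemma}
\begin{proof}
Let $Q$ be the perspective of $\chi$. We have $\vdash\chi\leftrightarrow\K_Q\chi$ by S5 or by Strategic Introspection. As in Alechina's argument in~\cite{nt18aaai}, Negative Introspection then gives $\vdash\neg\chi\to\K_Q\neg\chi$. Apply Monotonicity.
\end{proof}

\begin{lemma}\label{commute}
$\vdash\K_P\Box\phi\to\Box\K_P\phi$, where $P\ne\varnothing$.
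\end{lemma}
\begin{proof}
From $\K_P\Box\phi$, Unavoidability gives $\H_P^\varnothing\phi$, Perfect Recall gives $\H_P^\varnothing\K_P\phi$, and Monotonicity gives $\Box\K_P\phi$.
\end{proof}

\begin{definition}
A claim is a formula $\eta=\H_Q^E\psi$ with $E\neq\varnothing$. Its effect is $\eta^+=\K_{Q+E}\psi$. A plan is a set $\Gamma$ of claims whose coalitions $E$ are pairwise disjoint, and $\Gamma^+$ is the set of their effects. It is a $(P,D)$-plan if all its claims have $Q\preceq P$ and $E\subseteq D$.
\end{definition}

\begin{lemma}\label{plan}
If $\Gamma$ is a finite $(P,D)$-plan, then $\Gamma,\ \K_P\Box(\bigwedge\Gamma^+\to\phi)\vdash\H_P^D\phi$.
\end{lemma}
\begin{proof}
Let $\Gamma=\{\eta_1,\dots,\eta_m\}$, with coalitions $E_1,\dots,E_m$ whose union is $E$. Unavoidability yields $\H_P^\varnothing(\eta_1^+\to(\dots\to(\eta_m^+\to\phi)))$. Each $\eta_i$ yields $\H_P^{E_i}\eta_i^+$ by Perfect Recall and Monotonicity. Hence, $m$ uses of Cooperation give $\H_P^E\phi$. One more use, with the theorem $\H_P^{D\setminus E}(\phi\to\phi)$, gives $\H_P^D\phi$.
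\end{proof}

\section{Soundness}

\begin{theorem}\label{soundness}
If $\vdash\phi$, then $\phi$ is valid.
\end{theorem}

The purely epistemic axioms and the first three rules are standard. The set $\out(h,P,\s)$ shrinks as $P$ grows in the order $\preceq$, depends only on the $\approx_P$-class of $h$, and is nonempty in a regular system. This gives Monotonicity, Strategic Introspection, and Unachievability of Falsehood. The union of profiles of disjoint coalitions has the intersection of their outcome sets as its outcome set, which gives Cooperation. Empty Coalition and Unavoidability are immediate from Definition~\ref{sat}. Two cases remain.

\begin{lemma}\label{recall sound}
The Perfect Recall axiom is valid.
\end{lemma}
\begin{proof}
For $P=*$ it is a tautology. Otherwise, it suffices to show that $\out(h,P,\s)$, where $\s\in V^D$, is closed under $\approx_{C\cup D}$ for each $C\in P$. Let $g::\s_1::w$ be in this set. Since $C\cup D\ne\varnothing$, any $\approx_{C\cup D}$-related history has the form $g'::\s_2::w'$ with $g'\approx_C g$ and $\s_2=_D\s_1$. Then $g'\approx_P h$ and $\s_2=_D\s$.
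\end{proof}

\begin{lemma}
The Recording rule preserves validity.
\end{lemma}
\begin{proof}
Suppose that $h\nVdash\phi$ in a regular system $T$. Define a regular system $T'$ with the same choices. Its states are the histories of $T$, its indistinguishability relations are the relations $\approx_a$, and its transitions are the triples $(g,\s,g::\s::w)$. Variable $q$ holds exactly at the states $g::\s::w$ such that $g\Vdash\psi$ in $T$. Any other variable holds at $g$ iff $g$ satisfies it in $T$.

Let $G$ be a history of $T'$. Its states are the last $|G|+1$ prefixes of $\hd(G)$. If $C\ne\varnothing$ and $g'\approx_C\hd(G)$, then the last $|G|+1$ prefixes of $g'$, joined by the profiles of $g'$, form a history $G'\approx_C G$. If $C=\varnothing$, take $G'=(g')$. It follows that $\hd$ maps the $\approx_P$-class of $G$ onto that of $\hd(G)$. Hence it also maps $\out(G,P,\s)$ onto $\out(\hd(G),P,\s)$.

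By induction, $G$ in $T'$ and $\hd(G)$ in $T$ satisfy the same formulae without $q$. So $\Rec(\psi,q)$ holds throughout $T'$, while $\phi$ fails at the history $(h)$ of $T'$.
\end{proof}

\section{Completeness}

We first show how to turn a simple labelled structure, called a blueprint, into a transition system. We then build blueprints from maximal consistent sets.

\subsubsection*{Blueprints}

A set of formulae is {\em closed} if it contains the subformulae of its members and the effects of its claims. The closure of one formula is finite: it consists of the subformulae and of the effects of those that are claims.

\begin{definition}
A blueprint for a closed set $\Sigma$ consists of a nonempty set of points $U$, labels $\ell(u)\subseteq\Sigma$, a relation $R$ on $U$, and equivalence relations $\equiv_C$ on $U$, where $\equiv_\varnothing$ is universal and $C\subseteq D$ implies ${\equiv_D}\subseteq{\equiv_C}$. The following must hold for all points and all formulae in $\Sigma$.
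\begin{enumerate}
\item[B1.] $\neg\phi\in\ell(u)$ iff $\phi\notin\ell(u)$; and $\phi\to\psi\in\ell(u)$ iff $\phi\notin\ell(u)$ or $\psi\in\ell(u)$.
\item[B2.] $\K_P\phi\in\ell(u)$ iff $\phi\in\ell(v)$ for all $v\equiv_P u$.
\item[B3.] If $\H_P^D\phi\in\ell(u)$ and $u\equiv_P v$, then $\H_P^D\phi\in\ell(v)$. If $\H_P^\varnothing\phi\in\ell(u)$ and $u\R v$, then $\phi\in\ell(v)$.
\item[B4.] For each plan $\Gamma\subseteq\ell(u)$, there is $v$ with $u\R v$ and $\Gamma^+\subseteq\ell(v)$.
\item[B5.] If $\H_P^D\phi\notin\ell(u)$ and $\Gamma\subseteq\ell(u)$ is a $(P,D)$-plan, then there are $u',v$ with $u\equiv_P u'\R v$, $\Gamma^+\subseteq\ell(v)$, and $\phi\notin\ell(v)$.
\item[B6.] If $C\neq\varnothing$ and $u\R v\equiv_C v'$, then $u\equiv_C u'\R v'$ for some $u'$.
\end{enumerate}
\end{definition}

\subsubsection*{The Epistemic Transition System of a Blueprint}

Fix a blueprint. A state will be a point with two additions. {\em Keys} make a strategy identifiable only from the intended perspective. {\em Shares}, as in additive secret sharing, let a coalition recover information that its members do not have separately.

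Let $\mathcal C$ consist of $\varnothing$ and all members of the perspectives that occur in $\Sigma$. Form a set $\A_0$ by choosing one agent from each nonempty difference $B\setminus C$ with $B,C\in\mathcal C$. Let $\Sigma_H$ be the set of claims in $\Sigma$.

A {\em key function} is a map $\kappa:\Sigma_H\to\{0,1\}$ that is zero on the claims visible to $\varnothing$. The {\em $C$-view} of a pair $(u,\kappa)$ consists of the $\equiv_C$-class of $u$ and the restriction of $\kappa$ to the claims visible to $C$. All pairs have the same $\varnothing$-view. If $B\subseteq C$, then the $C$-view determines the $B$-view. For each nonempty $C\in\mathcal C$, fix any abelian group structure on the set $G_C$ of all $C$-views.

\begin{definition}
A state over point $u$ is a triple $w=(u,\kappa,f)$. Here $\kappa$ is a key function and, for each nonempty $C\in\mathcal C$, $f_C:C\cap\A_0\to G_C$ is a finitely supported function whose values sum to the $C$-view of $(u,\kappa)$. Let $(u,\kappa,f)\sim_a(u',\kappa',f')$ if $f_C(a)=f'_C(a)$ whenever these are defined. Let $w\in\pi(p)$ if $p\in\ell(u)$.
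\end{definition}

Every pair $(u,\kappa)$ extends to a state, because the sets $C\cap\A_0$ are nonempty.

\begin{definition}\label{mechanism}
Let $V=(\Sigma_H\times\{0,1\})\cup\{\mathit{idle}\}$. For a state $w=(u,\kappa,f)$ and a complete profile $\s$, let $\Gamma(w,\s)$ be the set of claims $\eta=\H_Q^E\psi\in\ell(u)$ such that every member of $E$ votes $(\eta,\kappa(\eta))$. For a state $w'$ over $u'$, let $(w,\s,w')\in M$ if $u\R u'$ and $\Gamma(w,\s)^+\subseteq\ell(u')$.
\end{definition}

Each agent casts one vote, so $\Gamma(w,\s)$ is a plan. Thus the system is regular by B4.

\begin{lemma}\label{shares}
Let $C\in\mathcal C$ and $w=(u,\kappa,f)$. A pair $(u',\kappa')$ extends to a state $w'\sim_C w$ iff it has the same $C$-view as $(u,\kappa)$.
\end{lemma}
\begin{proof}
If $w'\sim_C w$ and $C\neq\varnothing$, then $f'_C=f_C$, so the views coincide. For $C=\varnothing$ they always do. Conversely, suppose that the $C$-views coincide. For $B\subseteq C$, keep $f'_B=f_B$. For $B\nsubseteq C$, obtain the required sum by changing $f_B$ at one agent of $(B\setminus C)\cap\A_0$. No share of a member of $C$ has changed.
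\end{proof}

\begin{lemma}\label{keys}
Let $P$ be $*$ or a perspective contained in $\mathcal C$. Let $w$ be a state over $u$, let $u'\equiv_P u$, and let $\s$ be a complete profile. There is a state $w'\sim_P w$ over $u'$ such that
$$\Gamma(w',\s)=\{\H_Q^E\psi\in\Gamma(w,\s)\mid Q\preceq P\}.$$
\end{lemma}
\begin{proof}
For $P=*$, take $w'=w$. Otherwise, for each $\eta\in\Sigma_H$ choose a bit $\beta(\eta)$ such that some member of the coalition of $\eta$ does not vote $(\eta,\beta(\eta))$. This is possible because that coalition is nonempty.

By Lemma~\ref{shares}, we can follow a path of $\equiv_C$-steps, $C\in P$, from $u$ to $u'$ without changing the keys. Then, for each $C\in P$ in turn, make one more $\sim_C$-step that stays over $u'$ and sets the key of each claim $\eta$ not visible to $C$ to $\beta(\eta)$. Let $w'$ be the final state.

Consider $\eta=\H_Q^E\psi\in\Sigma_H$. If $Q\npreceq P$, then $\eta$ is not visible to some $C\in P$. Its final key is $\beta(\eta)$, so $\eta\notin\Gamma(w',\s)$. If $Q\preceq P$, then its key never changes, and $\eta\in\ell(u')$ iff $\eta\in\ell(u)$ by B3.
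\end{proof}

\begin{lemma}\label{square}
The system has the square property for each nonempty $C\in\mathcal C$.
\end{lemma}
\begin{proof}
Let $(w_1,\s,w_2)\in M$ and $w_2\sim_C w_3$, where $w_i$ is over $u_i$. Then $u_1\R u_2\equiv_C u_3$ by Lemma~\ref{shares}. By B6, $u_1\equiv_C u_4\R u_3$ for some $u_4$. Let $\s'$ agree with $\s$ on $C$ and be idle elsewhere. Lemma~\ref{keys}, applied to $C,w_1,u_4,\s'$, gives a state $w_4\sim_C w_1$ over $u_4$.

Let $\eta=\H_Q^E\psi\in\Gamma(w_4,\s')$. Then $Q\preceq C$ and $\eta\in\Gamma(w_1,\s')$. Since the agents outside $C$ are idle, $E\subseteq C$. Thus $\eta\in\Gamma(w_1,\s)$, and so $\eta^+=\K_{Q+E}\psi\in\ell(u_2)$. As $Q+E\preceq C$, condition B2 gives $\eta^+\in\ell(u_3)$. Therefore, $(w_4,\s',w_3)\in M$.
\end{proof}

\begin{lemma}\label{truth}
If $\hd(h)$ is over $u$ and $\phi\in\Sigma$, then $h\Vdash\phi$ iff $\phi\in\ell(u)$.
\end{lemma}
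\begin{proof}
We use induction on $\phi$. Let $w=\hd(h)=(u,\kappa,f)$. Variables and Boolean connectives are immediate. By Lemmas~\ref{histories}, \ref{shares}, and~\ref{square}, the histories $g\approx_P h$ end over exactly the points $v\equiv_P u$. So the case $\K_P\psi$ follows from B2. Let $\phi=\H_P^D\psi$.

$(\Leftarrow)$ If $D=\varnothing$, use both parts of B3. Otherwise, let all members of $D$ vote $(\phi,\kappa(\phi))$, and consider an outcome $g::\s'::w'$ with $w'$ over $v$. By B3 and Lemma~\ref{shares}, state $\hd(g)$ has $\phi$ in its label and gives it the key $\kappa(\phi)$. Hence $\phi\in\Gamma(\hd(g),\s')$ and $\phi^+\in\ell(v)$. By B2, $\psi\in\ell(v)$, so the outcome satisfies $\psi$.

$(\Rightarrow)$ Suppose that $\phi\notin\ell(u)$. Take any $\s\in V^D$ and extend it by idle votes to a complete profile $\s'$. The set $\Gamma$ of the claims in $\Gamma(w,\s')$ with perspective $Q\preceq P$ is a $(P,D)$-plan. Take $u'$ and $v$ from B5. Lemma~\ref{keys} gives $w'\sim_P w$ over $u'$ with $\Gamma(w',\s')=\Gamma$. By Lemmas~\ref{histories} and~\ref{square}, some history $g\approx_P h$ ends in $w'$. For any state $w''$ over $v$, the sequence $g::\s'::w''$ is a history in $\out(h,P,\s)$ that falsifies $\psi$.
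\end{proof}

\subsubsection*{$\K$-child and $\H$-child Lemmas}

In this part, $X,Y,\dots$ are maximal consistent sets of either one of the two logical systems. Let $X\equiv_C Y$ if $X$ and $Y$ contain the same formulae visible to $C$. By Lemma~\ref{visible} and Truth, this is equivalent to $\{\psi\mid\K_C\psi\in X\}\subseteq Y$. Let $X\R Y$ if $\{\psi\mid\Box\psi\in X\}\subseteq Y$. By Empty Coalition, $X\R Y$ implies $X\equiv_\varnothing Y$.

As for any normal modality, if $\K_C\theta\notin X$, then $\theta\notin Y$ for some $Y\equiv_C X$. Likewise, if $\Box\theta\notin X$, then $\theta\notin Y$ for some $Y$ with $X\R Y$.

\begin{lemma}\label{K child}
If $C\ne\varnothing$ and $X\R Y\equiv_C Y'$, then $X\equiv_C X'\R Y'$ for some $X'$.
\end{lemma}
\begin{proof}
It suffices to show that $\{\chi\mid\K_C\chi\in X\}\cup\{\neg\Box\psi\mid\psi\notin Y'\}$ is consistent. If it is not, then $\K_C(\Box\psi_1\vee\dots\vee\Box\psi_m)\in X$ for some $\psi_i\notin Y'$. Their disjunction $\psi$ is not in $Y'$, and $\K_C\Box\psi\in X$. But Lemma~\ref{commute} gives $\K_C\psi\in Y$, and hence $\psi\in Y'$.
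\end{proof}

\begin{lemma}\label{H child}
Let $P$ be $*$ or a coalition, let $\H_P^D\phi\notin X$, and let $\Gamma\subseteq X$ be a $(P,D)$-plan. There are $X',Y$ with $X\equiv_P X'\R Y$, $\Gamma^+\subseteq Y$, and $\phi\notin Y$. In particular, for every plan $\Gamma\subseteq X$ there is $Y\supseteq\Gamma^+$ with $X\R Y$.
\end{lemma}
\begin{proof}
For finite $F\subseteq\Gamma$, let $\theta_F=\Box(\bigwedge F^+\to\phi)$. By Lemma~\ref{plan}, $\K_P\theta_F\notin X$. Also, $\theta_F$ implies $\theta_{F'}$ when $F\subseteq F'$. Hence the set $\{\chi\mid\K_P\chi\in X\}$ together with all formulae $\neg\theta_F$ is consistent. Extend it to $X'$; for $P=*$ this gives $X'=X$. As no $\theta_F$ is in $X'$, the set $\{\chi\mid\Box\chi\in X'\}\cup\Gamma^+\cup\{\neg\phi\}$ is consistent. Extend it to $Y$. For the last statement, use $\H_*^\A\bot\notin X$.
\end{proof}

\subsubsection*{Traces and Common Knowledge}

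Maximal consistent sets need not satisfy B2 for common knowledge. Cutting them down to a finite set $\Sigma$, as is usually done, need not preserve B6. We therefore cut down entire sequences of maximal consistent sets.

Work in the full system. Fix a finite closed set $\Sigma$ and a maximal consistent set $X^0$. A {\em chain} is a sequence $X_0\R\cdots\R X_n$ with $n\ge0$. Its {\em trace} is $(X_0\cap\Sigma,\dots,X_n\cap\Sigma)$.

\begin{definition}\label{traces}
Let $U$ be the set of traces whose entries agree with $X^0$ on the formulae of $\Sigma$ visible to $\varnothing$. Let $\ell(u)$ be the last entry of $u$. Let $u\R v$ if $v$ extends $u$ by one entry. For $C\ne\varnothing$, let $u\equiv_C v$ if $u$ and $v$ have equal length and their corresponding entries contain the same formulae visible to $C$. Let $\equiv_\varnothing$ be universal.
\end{definition}

All members of a chain are $\equiv_\varnothing$-related. So a trace is in $U$ as soon as one of its entries meets the condition. The next lemma is the only place where the Recording rule is used.

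\begin{lemma}\label{common child}
Let $X_0,\dots,X_n$ be a chain with trace $u\in U$, and let $\theta\in\Phi$ be any formula such that $\K_P\theta\notin X_n$. There is a chain whose trace is $\equiv_P$-related to $u$ and whose last member does not contain $\theta$.
\end{lemma}
\begin{proof}
For $P=*$, take the given chain. For $P=\varnothing$, take a one-element chain $Y\equiv_\varnothing X_n$ with $\theta\notin Y$. Now let $P$ consist of nonempty coalitions. The $\equiv_P$-class $Z$ of $u$ is finite, because its traces have $n+1$ entries. Suppose, toward a contradiction, that
\begin{equation}\label{assumption}
\mbox{every chain with trace in $Z$ has $\theta$ in its last member.}
\end{equation}

{\em Step 1: naming the past.} For $\psi\in\Sigma$, let $\psi^0=\psi$, and let $\psi^1,\dots,\psi^n$ be new variables. All these variables are distinct and occur neither in $\Sigma$ nor in $\theta$. Put
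$$\delta=\bigwedge_{k=1}^n\ \bigwedge_{\psi\in\Sigma}\Rec(\psi^{k-1},\psi^k).$$
For $t\subseteq\Sigma$, let $t^k=\bigwedge_{\psi\in t}\psi^k\wedge\bigwedge_{\psi\in\Sigma\setminus t}\neg\psi^k$. Put
$$\zeta=\bigvee_{(t_0,\dots,t_n)\in Z}\ \bigwedge_{k=0}^n (t_{n-k})^k.$$
Consider a chain $Y_0,\dots,Y_n$ with $\delta\in Y_0$. The conjuncts of $\delta$ are visible to $\varnothing$, so all $Y_i$ contain $\delta$. By induction on $k\le i$, we have $\psi^k\in Y_i$ iff $\psi\in Y_{i-k}$. Thus, for every such chain,
\begin{equation}\label{naming}
\zeta\in Y_n\quad\mbox{iff}\quad\mbox{the trace of the chain is in $Z$.}
\end{equation}

{\em Step 2: the invariant.} Let $\iota$ be $\zeta\to(\theta\wedge\bigwedge_{C\in P}\K_C\zeta)$. We show that $\vdash\delta\to\Box^n\iota$. Otherwise, some chain $Y_0,\dots,Y_n$ has $\delta\in Y_0$ and $\iota\notin Y_n$. Then $\zeta\in Y_n$. By~(\ref{naming}) the trace of this chain is in $Z$, and by~(\ref{assumption}) $\theta\in Y_n$. So $\K_C\zeta\notin Y_n$ for some $C\in P$. Take $Y'_n\equiv_C Y_n$ with $\zeta\notin Y'_n$. Applying Lemma~\ref{K child} $n$ times gives a chain $Y'_0,\dots,Y'_n$ with $Y'_i\equiv_C Y_i$ for all $i$. Its trace is in $Z$, and $\delta\in Y'_0$. This contradicts~(\ref{naming}).

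{\em Step 3: induction.} By S5 and Monotonicity, $\vdash\delta\to\K_P\delta$. So Step~2 gives $\vdash\delta\to\K_P\Box^n\iota$, and Lemma~\ref{commute}, used $n$ times, gives $\vdash\delta\to\Box^n\K_P\iota$. By the Induction axiom, $\K_P\iota\wedge\zeta$ implies $\K_P\zeta$, and hence $\K_P\theta$. Therefore,
\begin{equation}\label{induction}
\vdash\delta\to\Box^n(\zeta\to\K_P\theta).
\end{equation}

{\em Step 4: removing the names.} Let $u=(t_0,\dots,t_n)$. Put $\chi_n=(t_n)^0\wedge\neg\K_P\theta$ and $\chi_i=(t_i)^0\wedge\Diamond\chi_{i+1}$ for $i<n$. A maximal consistent set contains $\chi_0$ iff it starts a chain with trace $u$ whose last member omits $\K_P\theta$. In particular, $\chi_0\in X_0$. By~(\ref{naming}) and~(\ref{induction}), no such set contains $\delta$. Thus $\vdash\delta\to\neg\chi_0$.

Remove the conjuncts of $\delta$ one at a time by the Recording rule, in order of decreasing $k$. When $\Rec(\psi^{k-1},\psi^k)$ is removed, variable $\psi^k$ occurs neither in $\psi^{k-1}$, nor in the remaining conjuncts, nor in $\chi_0$. We obtain $\vdash\neg\chi_0$, which contradicts $\chi_0\in X_0$.
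\end{proof}

\begin{lemma}\label{trace blueprint}
Definition~\ref{traces} gives a blueprint for $\Sigma$.
\end{lemma}
\begin{proof}
Let $u$ be the trace of a chain that ends in $X$. Condition B1 is clear. Membership of $\K_P\phi$ or $\H_P^D\phi$ in a label is invariant under $\equiv_P$, because these formulae are visible to every member of $P$. With Truth, this gives one direction of B2 and the first part of B3. The other direction of B2 is Lemma~\ref{common child}. The second part of B3 follows from $\vdash\H_P^\varnothing\phi\to\Box\phi$, applied in a chain with trace $v$. For B4, extend the chain by Lemma~\ref{H child}.

For B5, let $\theta=\Box(\bigwedge\Gamma^+\to\phi)$. By Lemma~\ref{plan}, $\K_P\theta\notin X$. Lemma~\ref{common child} gives a chain with trace $u'\equiv_P u$ whose last member omits $\theta$. Extend this chain by a set that includes $\Gamma^+$ and omits $\phi$, and let $v$ be the new trace.

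For B6, let $u'$ be $v'$ without its last entry.
\end{proof}

\subsubsection*{Completeness: Final Steps}

\begin{theorem}\label{completeness}
Every valid formula $\phi\in\Phi$ is provable. Moreover, if $\nvdash\phi$ and $m$ subformulae of $\phi$ are claims, then $\phi$ fails at a history of a regular system with $2m+1$ choices.
\end{theorem}
\begin{proof}
Let $\nvdash\phi$. Let $\Sigma$ be the closure of $\phi$, and let $X^0$ be a maximal consistent set without $\phi$. The one-entry trace $u=(X^0\cap\Sigma)$ is a point of the blueprint of Lemma~\ref{trace blueprint}. By Lemma~\ref{truth}, $(w)\nVdash\phi$ for any state $w$ over $u$. Definition~\ref{mechanism} gives the number of choices.
\end{proof}

\begin{theorem}\label{strong}
If $X\cup\{\phi\}\subseteq\Phi_0$ and $X\nvdash_0\phi$, then some history of a regular system satisfies all of $X$ and falsifies $\phi$.
\end{theorem}
\begin{proof}
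The set $\Phi_0$ is closed. Extend $X\cup\{\neg\phi\}$ to a maximal $\vdash_0$-consistent set $X^0$. Let $U$ be its $\equiv_\varnothing$-class, and let $\ell(Y)=Y$. This class is closed under $R$ and all $\equiv_C$. Conditions B1--B3 follow from the definitions of these relations, the remarks before Lemma~\ref{K child}, and Monotonicity. Conditions B4 and B5 are Lemma~\ref{H child}, and B6 is Lemma~\ref{K child}. Apply Lemma~\ref{truth}.
\end{proof}

\section{Finite Systems}

Theorem~\ref{completeness} makes the set of choices finite. Whether the set of states can also be made finite depends on the language. In the size bound below, each coalition counts as one symbol.

\begin{theorem}\label{fmp}
A satisfiable formula of $\Phi_1$ of length $n$ is satisfiable in a regular system with $2^{O(n^4)}$ states and at most $2n+1$ choices. If $2\le|\A|<\infty$, then satisfiability for $\Phi_1$ is EXPTIME-complete.
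\end{theorem}
\begin{proof}
Let $\Sigma\subseteq\Phi_1$ be the closure of the formula. Consider sets of pairs $(i,t)$, where $i\in\{0,1\}$ and $t\subseteq\Sigma$, in which all $t$ contain the same formulae visible to $\varnothing$. Put $\ell(i,t)=t$. Let $(i,t)\R(i',t')$ if $i'=1$. For $C\ne\varnothing$, let $(i,t)\equiv_C(i',t')$ if $i=i'$ and $t,t'$ contain the same formulae visible to $C$. Call a blueprint of this form {\em flat}. Condition B6, with $u'=u$, and the first part of B3 hold automatically.

Take a regular system in which the formula is satisfied. Assign to each history $g$ the pair
$$(\min(|g|,1),\ \{\psi\in\Sigma\mid g\Vdash\psi\}).$$
We check that these pairs form a flat blueprint. Condition B1 is clear. Histories related by $\approx_P$ give pairs related by $\equiv_P$, and membership of $\K_P\psi$ is invariant under $\equiv_P$. This gives B2. The second part of B3 concerns only formulae $\H_\varnothing^\varnothing\psi$, and such a formula says that $\psi$ holds at every history of positive length.

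For B5, let $g$ satisfy a $(P,D)$-plan $\Gamma$ and falsify $\H_P^D\phi$. By Lemma~\ref{recall sound}, for each $\eta=\H_Q^E\psi\in\Gamma$ there is a profile $\s_\eta\in V^E$ such that $\eta^+$ holds throughout $\out(g,Q,\s_\eta)$. Extend the union of these profiles to $\s\in V^D$. All histories in $\out(g,P,\s)$ satisfy $\Gamma^+$, and one of them falsifies $\phi$. Its pair is the required $v$, with $u'=u$. The same argument with $\H_*^\A\bot$ gives B4.

Now apply Lemma~\ref{truth}. There are $2^{O(n)}$ points, key functions, and views. Since $|\mathcal C|=O(n)$ and $|\A_0|=O(n^2)$, a state has $O(n^3)$ shares. This gives the bound.

To decide satisfiability, we use elimination in the style of Pratt~\cite{p79}. For each set of formulae of $\Sigma$ visible to $\varnothing$, start with all pairs $(i,t)$ that contain exactly this set of such formulae and meet three local conditions:
\begin{itemize}
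\item B1 holds;
\item $\K_P\psi\in t$ implies $\psi\in t$;
\item if $i=1$, then $\H_\varnothing^\varnothing\psi\in t$ implies $\psi\in t$.
\end{itemize}
Repeatedly delete a pair that lacks a witness required by B2, B4, or B5, computing $\equiv_P$ within the remaining pairs. No point of a flat blueprint inside the initial set is ever deleted, and a nonempty remainder is a flat blueprint. So the formula is satisfiable iff it is in the label of a surviving pair in some run. There are $2^{O(n)}$ runs, pairs, and plans, so this takes exponential time.

For hardness, satisfiability in two-agent S5 with common knowledge is EXPTIME-hard~\cite{hm92}. A model of that logic becomes a frame when $\leadsto$ and the relations of other agents are equality. Conversely, the histories of a system form a model of that logic. By Lemma~\ref{frames}, the two notions of satisfiability agree on its formulae.
\end{proof}

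Theorem~2 of~\cite{nt18aaai} states that the system of that paper proves every valid formula built from modalities $\K_C$ and $\H_C^C$. Together with Theorem~\ref{fmp}, it gives the strengthening conjectured there.

\begin{corollary}
The logical system of Naumov and Tao~\cite{nt18aaai} is complete with respect to finite regular epistemic transition systems.
\end{corollary}

\begin{theorem}\label{undecidable}
Let $\A$ be finite and contain distinct agents $a,b$. Validity of formulae built from $\K_a,\K_b,\K_\varnothing,\Box$ is $\Sigma^0_1$-complete. Some such formula is satisfiable, but not in a finite regular system.
\end{theorem}
\begin{proof}
The valid formulae are recursively enumerable by Theorems~\ref{soundness} and~\ref{completeness}. Whether a finite set $T$ of Wang tiles can tile $\mathbb N\times\mathbb N$ is $\Pi^0_1$-complete~\cite{b66}. By compactness, it can iff it tiles arbitrarily large squares.

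Take a variable $e$ and variables $p_t$ for $t\in T$. Let $\mathit{up}(t)$ and $\mathit{right}(t)$ be the disjunctions of the $p_{t'}$ such that $t'$ fits above $t$ and to the right of $t$, respectively. Let $\tau_T$ be $\K_\varnothing$ applied to the conjunction of ``exactly one $p_t$ holds'' and, for all $t$, of
\begin{gather*}
(e\to\Box e)\wedge(\neg e\to\Box\neg e)\wedge(p_t\to\Box\,\mathit{up}(t)),\\
e\wedge p_t\to\neg\K_a e\wedge\K_a(\neg e\to\mathit{right}(t)),\\
\neg e\wedge p_t\to\neg\K_b\neg e\wedge\K_b(e\to\mathit{right}(t)).
\end{gather*}

Given a tiling, consider the frame on $\mathbb N\times\mathbb N$ with $(i,j)\leadsto(i,j+1)$. Its $a$-classes are $\{(2i,j),(2i+1,j)\}$, its $b$-classes are $\{(2i+1,j),(2i+2,j)\}$, and all remaining classes are singletons. Let $e$ hold in the even columns, and let the $p_t$ describe the tiling. Then $\tau_T$ is true, so it is satisfiable by Lemma~\ref{frames}.

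Conversely, let $\tau_T$ hold in a regular system. For any $n$, regularity gives a history $h_0$ of length $n$. If $h_i\Vdash e$, choose $h_{i+1}\approx_a h_i$ that falsifies $e$. Otherwise, choose $h_{i+1}\approx_b h_i$ that satisfies $e$. The value of $e$ is constant along a history, and equally long prefixes of indistinguishable histories are indistinguishable. So placing at $(i,j)$ the tile of the prefix of $h_i$ of length $j$ tiles $\mathbb N\times\{0,\dots,n\}$. This proves the first statement.

In a finite system, the histories that satisfy a given formula of this language form an effectively regular set of words. Indeed, $\neg\K_a\neg$ and $\neg\K_b\neg$ take images under letter-to-letter relations, $\Diamond$ takes a quotient, and $\K_\varnothing$ is an emptiness test. Hence the sets $T$ for which $\tau_T$ holds in a finite regular system are recursively enumerable. The sets $T$ for which $\tau_T$ is satisfiable are not. This proves the second statement.
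\end{proof}

\section{The Need for the Recording Rule}

The proof below uses a pigeonhole argument of the kind introduced by Monk~\cite{m69}.

\begin{theorem}\label{necessity}
Let $\A$ contain distinct agents $a,b$. For each $k\ge1$, some valid formula of $\Phi$ cannot be derived from tautologies and substitution instances of valid formulae with at most $k$ variables by Modus Ponens, Necessitation, and Strategic Necessitation.
\end{theorem}
\begin{proof}
Let $N=2^k+1$ and $P=\{\{a\},\{b\}\}$. Put
\begin{align*}
\gamma&=\Box q\wedge\K_b p\wedge\Big(\K_a p\vee\bigvee_{i=1}^N\big(\Box\K_a c_i\wedge\K_a(\neg p\to\Box\neg c_i)\big)\Big),\\
\lambda&=\big(p\wedge\K_\varnothing(p\to\gamma)\big)\to\Box\K_P q.
\end{align*}

{\em Formula $\lambda$ is valid.} Suppose that $p\to\gamma$ holds at all histories. Let $O$ be the set of histories $g::\s::w$ with $g\Vdash p$. All of them satisfy $q$, and $O$ is closed under $\approx_b$. Suppose that $g::\s::w\approx_a g'::\s'::w'$ with $g\Vdash p$ and $g'\nVdash p$. Then $g\nVdash\K_a p$. So, for some $i$, the first history satisfies $\K_a c_i$ and the second satisfies $\neg c_i$, which is impossible. Thus $O$ is also closed under $\approx_a$, and $\K_P q$ holds on $O$.

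{\em A frame.} Let $i\ne j$ range over $\{1,\dots,N\}$ and $n$ over $\mathbb N$. The {\em lower} states are $x$ and $x_{ij}$, and the {\em upper} states are $y_{i,n}$ and $z_{ij}$. Let $x\leadsto y_{i,n}$ and $x_{ij}\leadsto z_{ij}$, and let each upper state be its own successor. The nontrivial classes are as follows.
\begin{itemize}
\item For $b$: the set consisting of $x$ and all $x_{ij}$, and the sets $\{y_{i,2n},y_{i,2n+1}\}$.
\item For $a$: the set $\{y_{1,0},\dots,y_{N,0}\}$, and the sets $\{y_{i,2n+1},y_{i,2n+2}\}$.
\end{itemize}
Add a disjoint primed copy of this structure, and join the two copies by the $a$-classes $\{x_{ij},x'_{ij}\}$. All other classes of all agents are singletons. Call a perspective {\em mixed} if it contains both $\{a\}$ and $\{b\}$. The relation of any other perspective is $\sim_a$, $\sim_b$, equality, or the universal relation.

Define {\em coarse truth} like truth in this frame, except that mixed perspectives use the equivalence relation with two classes: all lower states and all upper states.

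Give {\em colour} $i$ to $y_{i,n}$, $y'_{i,n}$, and $z_{ij}$, and give colour $j$ to $z'_{ij}$. Call a set of states {\em admissible} if, for each colour, the set or its complement contains all $z$- and $z'$-states and all but finitely many $y$- and $y'$-states of that colour. Admissible sets are closed under Boolean operations and under the coarse modalities. Indeed, on upper states, $\Box$ is the identity, $\K_a$ and $\K_b$ change an admissible set at only finitely many $y$- and $y'$-states, and $\K_\varnothing$ and mixed knowledge are constant.

Let $L$ be the set of formulae that are coarsely true at all states under all admissible valuations. It contains the tautologies and is closed under substitution and the three rules. It remains to show that $L$ omits $\lambda$ and contains every valid formula with at most $k$ variables.

{\em Formula $\lambda$ is not in $L$.} Let $p$ hold at the unprimed lower states, let $c_i$ hold at the states of colour $i$, and let $q$ fail only at $y'_{1,0}$. This valuation is admissible. Formula $\gamma$ holds at $x$ through the disjunct $\K_a p$, and at $x_{ij}$ through the disjunct with index $i$. But $\K_P q$ is coarsely false at every upper state. So $\lambda$ is coarsely false at $x$.

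{\em A valid formula $\phi$ with at most $k$ variables is in $L$.} Fix an admissible valuation. Choose $m$ so large that, for each colour $c$, the $z$- and $z'$-states of colour $c$ and the states $y_{c,n},y'_{c,n}$ with $n\ge2m$ coarsely satisfy the same subformulae of $\phi$. Since $N>2^k$, there are $i\neq j$ such that $z_{ij}$ and $z'_{ij}$ agree on the variables of $\phi$. These two states then agree on all its subformulae, because each modality either acts as the identity at both states or has the same value at both.

Modify the frame as follows. For each colour $c$, add the $z$-states of colour $c$ to the $b$-class of $y_{c,2m}$, and add the $z'$-states of colour $c$ to the $b$-class of $y'_{c,2m}$. For the one pair $i,j$ just found, make $\{z_{ij},z'_{ij}\}$ an $a$-class.

The intersection of $\sim_a$ and $\sim_b$ is still equality. The map that sends an upper state to its unique lower predecessor preserves $\sim_a$ and $\sim_b$. Hence the result is again a frame. Its upper states are now connected by $a$- and $b$-steps, as are its lower states. So the true relation of a mixed perspective is now the coarse one.

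Each new class consists of upper states that coarsely satisfy the same subformulae of $\phi$, and $\Box$ is the identity on these states. By induction, truth in the new frame agrees with coarse truth on all subformulae of $\phi$. By Lemma~\ref{frames}, the valid formula $\phi$ is true everywhere in the new frame. Therefore, $\phi\in L$.
\end{proof}

Apart from tautologies, each of our axioms is an instance of a valid formula with at most two variables. So our system becomes incomplete without the Recording rule, and finitely many additional schemes cannot repair it.

\section{Conclusion}

The completeness theorem of~\cite{nt18aaai} extends to ordinary, second-order, and commonly known one-step strategies, together with common knowledge. For two or more agents, the extension requires more than finitely many schemes with the usual rules, and one rule for recording the past is enough. The original system is complete for finite transition systems, whereas the extended logic is axiomatizable but, from two agents on, undecidable.

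\begin{thebibliography}{99}\small
\bibitem{al91} M.~Abadi and L.~Lamport. The existence of refinement mappings. {\em Theoretical Computer Science} 82, 1991.
\bibitem{aa} T.~{\AA}gotnes and N.~Alechina. Coalition logic with individual, distributed and common knowledge. {\em Journal of Logic and Computation} 29, 2019. Earlier version: arXiv:1107.0278.
\bibitem{bms98} A.~Baltag, L.~Moss, and S.~Solecki. The logic of public announcements, common knowledge, and private suspicions. {\em TARK}, 1998.
\bibitem{bs20} A.~Baltag and S.~Smets. Learning what others know. {\em LPAR}, 2020. arXiv:2109.07255.
\bibitem{b66} R.~Berger. The undecidability of the domino problem. {\em Memoirs of the AMS} 66, 1966.
\bibitem{g81} D.~Gabbay. An irreflexivity lemma with applications to axiomatizations of conditions on tense frames. In {\em Aspects of Philosophical Logic}, 1981.
\bibitem{gde11} D.~Guelev, C.~Dima, and C.~Enea. An alternating-time temporal logic with knowledge, perfect recall and past: axiomatisation and model-checking. {\em Journal of Applied Non-Classical Logics} 21:93--131, 2011.
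\bibitem{hmv04} J.~Halpern, R.~van der Meyden, and M.~Vardi. Complete axiomatizations for reasoning about knowledge and time. {\em SIAM Journal on Computing} 33, 2004.
\bibitem{hm92} J.~Halpern and Y.~Moses. A guide to completeness and complexity for modal logics of knowledge and belief. {\em Artificial Intelligence} 54, 1992.
\bibitem{hv89} J.~Halpern and M.~Vardi. The complexity of reasoning about knowledge and time. I. Lower bounds. {\em Journal of Computer and System Sciences} 38, 1989.
\bibitem{ja07} W.~Jamroga and T.~{\AA}gotnes. Constructive knowledge: what agents can achieve under imperfect information. {\em Journal of Applied Non-Classical Logics} 17:423--475, 2007.
\bibitem{lw25} B.~Liu and Y.~Wang. Distributed knowing how. {\em TARK}, 2025. arXiv:2511.22374.
\bibitem{m69} J.~D. Monk. Nonfinitizability of classes of representable cylindric algebras. {\em Journal of Symbolic Logic} 34, 1969.
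\bibitem{nt18aaai} P.~Naumov and J.~Tao. Strategic coalitions with perfect recall. {\em AAAI}, 4702--4709, 2018. arXiv:1707.04298.
\bibitem{nt18ai} P.~Naumov and J.~Tao. Together we know how to achieve: an epistemic logic of know-how. {\em Artificial Intelligence} 262, 2018. arXiv:1705.09349.
\bibitem{nt18aamas} P.~Naumov and J.~Tao. Second-order know-how strategies. {\em AAMAS}, 390--398, 2018.
\bibitem{p02} M.~Pauly. A modal logic for coalitional power in games. {\em Journal of Logic and Computation} 12:149--166, 2002.
\bibitem{p79} V.~Pratt. Models of program logics. {\em FOCS}, 1979.
\bibitem{r01} M.~Reynolds. An axiomatization of full computation tree logic. {\em Journal of Symbolic Logic} 66, 2001.
\end{thebibliography}

\end{document}
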